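# The Central Condition at the Fast Rate: A Sharp Converse for ERM over Bounded VC-Type Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu, Manton, Aickelin and Zhu showed that the $(\eta,c)$-central condition, together with individual-sample mutual information of order $1/n$, gives empirical risk minimization (ERM) a generalization error and an excess risk of order $1/n$. We determine how much of this condition is necessary, for bounded losses and a fixed data distribution. An expected generalization error of $O(1/n)$ forces the condition, by an elementary argument. An expected excess risk of $O(1/n)$ does not, and our main result gives the exact size of the failure. Suppose that the loss class is of VC type, the risk minimizer is identifiable, and ERM has expected excess risk $O(1/n)$. Then its expected generalization error is $O(\sqrt{\log n}/n)$, and the $(v,1/2)$-central condition holds with $v(\epsilon)\asymp\log\log(1/\epsilon)/\sqrt{\log(1/\epsilon)}$. One classification problem with unions of two intervals attains both orders. It attains the second, along a subsequence of sample sizes, even if the condition is only required on average over the output of ERM. The proof rests on a growth inequality for expected suprema of empirical processes.

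## I. Introduction

The generalization error of a learning algorithm can be bounded by the information that its output carries about the training data [3], [4], [5]. Wu, Manton, Aickelin and Zhu [1] obtained a bound of this kind without a square root. Under their expected $(\eta,c)$-central condition,

$$
\mathbb E[\mathcal E(W,\mathcal S_n)]\le \frac{1-c}{c}\,\mathbb E[\hat{\mathcal R}(W,\mathcal S_n)]+\frac{1}{c\eta n}\sum_{i=1}^n I(W;Z_i), \tag{1}
$$

where $\mathcal E$ is the generalization error and $\hat{\mathcal R}$ is the empirical excess risk. For ERM the first term is at most zero. If $I(W;Z_i)=O(1/n)$, as assumed throughout [1], both the generalization error and the excess risk are then $O(1/n)$.

It is natural to ask how far the central condition can be weakened while these conclusions survive. Mehta and Williamson [6] suggested that a condition of this type might characterize fast rates for ERM. The converses known to us concern non-unique risk minimizers, or slow learning under distributions that change with $n$ [6], [7], [8], [9]. They leave open what a fast rate under one fixed distribution says about that distribution. We answer this for bounded losses, and the two conclusions of [1] turn out to behave differently.

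- A fast *generalization error* for ERM implies the $(\eta,c)$-central condition for every algorithm. Under the information assumption of [1], the condition is therefore necessary and sufficient.
- For VC-type classes with an identifiable minimizer, a fast *excess risk* implies a generalization error of $O(\sqrt{\log n}/n)$. It also implies the central condition up to $\epsilon=1/n$, with $\eta$ of order $\log\log n/\sqrt{\log n}$.
- Both orders are attained by a single classification problem. In particular, the central condition is not necessary for a fast excess risk, even in its expected form and with an identifiable minimizer.

## II. Problem formulation

Let $\mathcal S_n=(Z_1,\dots,Z_n)$ be i.i.d. with law $\mu$, and let $\ell:\mathcal W\times\mathcal Z\to[0,1]$ be a loss. We take $\mathcal W$ countable to avoid questions of measurability. Write $L_\mu(w)$ and $\hat L(w,\mathcal S_n)$ for the population and empirical risks, and assume that $L_\mu$ has a minimizer $w^*$. Set

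$$
r(w,z)=\ell(w,z)-\ell(w^*,z),\qquad \mathcal R(w)=\mathbb E[r(w,Z)],\qquad V(w)=\mathbb E[r(w,Z)^2].
$$

Further, let $\hat{\mathcal R}(w,\mathcal S_n)=\frac1n\sum_i r(w,Z_i)$ and $\mathcal E(w,\mathcal S_n)=L_\mu(w)-\hat L(w,\mathcal S_n)$.

Throughout, $W_n$ is a possibly randomized *near-ERM*. This means that, for a constant $\kappa\ge0$,

$$
\hat L(W_n,\mathcal S_n)\le\inf_{w}\hat L(w,\mathcal S_n)+\kappa/n. \tag{2}
$$

This covers exact ERM with any tie-breaking rule, and the regularized ERM of [1, Lemma 1]. We study

$$
\rho_n=\mathbb E[\mathcal R(W_n)],\qquad \mathrm{gen}_n=\mathbb E[\mathcal E(W_n,\mathcal S_n)].
$$

**Definition 1 (Central conditions [1]).** A distribution $P$ on $\mathcal W$ satisfies the $(\eta,c)$-central condition up to $\epsilon$ if

$$
\log\mathbb E_{P\otimes\mu}\big[e^{-\eta r(W,Z)}\big]\le-c\eta\,\mathbb E_{P\otimes\mu}[r(W,Z)]+\eta\epsilon. \tag{3}
$$

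When $\epsilon$ is not mentioned, it is zero. The $(v,c)$-central condition requires (3) with $\eta=v(\epsilon)$ for every $\epsilon>0$. The *expected* condition takes $P=P_{W_n}$. A condition holds *uniformly* if it holds for every $P$, and hence for every algorithm.

**Definition 2.** The loss class is of *VC type* with parameter $d\ge1$ if its covering numbers satisfy

$$
N\big(\epsilon,\{\ell(w,\cdot):w\in\mathcal W\},L_2(Q)\big)\le(2/\epsilon)^d \tag{4}
$$

for all probability measures $Q$ and all $\epsilon\in(0,1]$. The minimizer $w^*$ is *identifiable* if $\sup\{V(w):\mathcal R(w)\le\delta\}\to0$ as $\delta\to0$.

Binary VC classes and bounded classes of finite pseudo-dimension are of VC type [13, Sec. 2.6]. Under (4), identifiability says that the risk has a unique minimizer in the $L_2(\mu)$-closure of the loss class.

## III. Main Results

We begin with the generalization error, for which no complexity assumption is needed.

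**Proposition 1.** *Suppose that $\mathrm{gen}_n\le K/n$ for all $n$, and let $M=1+K+\kappa$. Then $V(w)\le200M\,\mathcal R(w)$ for every $w$, and the $\big(\frac1{400M},\frac12\big)$-central condition holds uniformly.*

**Corollary 1.** *If $\frac1n\sum_iI(W_n;Z_i)=O(1/n)$, the following are equivalent.*

1. *$\mathrm{gen}_n=O(1/n)$.*
2. *The expected $(\eta,c)$-central condition holds with $\eta>0$ and $c\in(0,1]$ independent of $n$.*
3. *The $(\eta,c)$-central condition holds uniformly for some $\eta>0$ and $c\in(0,1]$.*

Thus, for near-ERM with bounded losses and under the information assumption of [1], the expected condition cannot be relaxed. It is also no weaker than the uniform one, apart from constants.

### A. Converse for the Excess Risk

The excess risk is harder to work with. A hypothesis that violates the central condition may be selected very rarely, because other hypotheses overfit more successfully. The next theorem limits how much overfitting is compatible with a fast excess risk.

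**Theorem 1 (Generalization error under a fast excess risk).** *Let the loss class be of VC type with parameter $d$, and suppose that $\rho_n\le K/n$ for all $n$. If $w^*$ is identifiable, then for all $n\ge2$,*

$$
\mathrm{gen}_n\le C_d\,(1+K+\kappa)\,\frac{\sqrt{\log n}}{n}, \tag{5}
$$

*where $C_d$ depends only on $d$. If $w^*$ is not identifiable, then $\mathrm{gen}_n=\Theta(n^{-1/2})$.*

The bound (5) does not depend on how quickly the supremum in Definition 2 vanishes. To state its consequence for the central condition, define for $x\in(0,1]$

$$
\Lambda(x)=\frac{\sqrt{e^2+\log(1/x)}}{\log\big(e^2+\log(1/x)\big)}.
$$

**Theorem 2 (The necessary central condition).** *Let the loss class be of VC type with parameter $d$, let $w^*$ be identifiable, and suppose that $\rho_n\le K/n$ for all $n$. There is a constant $C=C(d,K,\kappa)\ge1$ such that*

$$
V(w)\le C\,\mathcal R(w)\,\Lambda(\mathcal R(w))\qquad\text{for every }w, \tag{6}
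$$

*where the right side is zero if $\mathcal R(w)=0$. Moreover, the $(v,\frac12)$-central condition holds uniformly with $v(\epsilon)=1/\big(2C\Lambda(\min\{\epsilon,1\})\big)$.*

### B. Sharpness

The following problem attains both bounds.

**Example 1.** Let $X$ be uniform on $[-\frac12,\frac12]$, let $Y=\mathbf 1\{X>0\}$, and use the 0–1 loss. Identify a classifier with the set on which it predicts 1. The class $\mathcal W_0$ consists of $w^*=\emptyset$ and, for each *level* $j\ge1$, the sets

$$
[-e^{-j},0)\cup\Delta,
$$

where $\Delta$ is one of $D_j=\lceil e^{j+\sqrt j}\rceil$ equal cells partitioning $(0,\frac12]$. For each sufficiently large power of two $j$, we add the interval

$$
u_j=\big[-\tfrac12(B_j+1)e^{-j},\ \tfrac12(B_j-1)e^{-j}\big].
$$

The number $B_j\in[\sqrt j/(12\log j),\,j]$ is chosen in Appendix D. The algorithm is exact ERM, with ties resolved in favor of $\mathcal W_0$. Every hypothesis is a union of at most two intervals, so the VC dimension is at most four.

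**Theorem 3 (Matching lower bounds).** *In Example 1, $w^*$ is identifiable and $\rho_n=O(1/n)$. There are constants $c_0,C_0>0$ for which the following hold.*

1. *$\mathrm{gen}_n\ge c_0\sqrt{\log n}/n$ for all large $n$.*
2. *$V(u_j)\ge c_0\mathcal R(u_j)\Lambda(\mathcal R(u_j))$ for all the added intervals, and $\mathcal R(u_j)=e^{-j}$.*
3. *For infinitely many $n$, the distribution $P_{W_n}$ violates (3) with $\epsilon=1/n$, for every $c\ge0$ and every $\eta>C_0/\Lambda(1/n)$.*

**Remark 1.** Here is the intuition for the square root. Among roughly $n$ cells of mass $\theta/n$, with $\theta$ small, the largest sample count is about $k=\log n/\log(1/\theta)$. Multiplying the sample size by a constant raises this count by about $k^2/\log n$. A fast excess risk can offset only a bounded gain at each such step. The two effects balance at $k\asymp\sqrt{\log n}$.

Table I summarizes the results.

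**Table I. What a fast rate for near-ERM implies (bounded losses)**

| Assumption | Class | Generalization error | Admissible $\eta$ in (3) at $\epsilon=1/n$ |
|---|---|---|---|
| $\mathrm{gen}_n=O(1/n)$ | Arbitrary | $O(1/n)$ | Constant |
| $\rho_n=O(1/n)$ | VC type, identifiable | $O(\sqrt{\log n}/n)$, sharp | Order $\log\log n/\sqrt{\log n}$, sharp |

### C. A Growth Inequality

The main step is to show that every VC-type class has at least the growth described in Remark 1, at the threshold $\sqrt{\log n}$. Let $\xi_w(z)=L_\mu(w)-\ell(w,z)$. For a penalty $p:\mathcal W\to[0,\infty)$ that vanishes somewhere, define

$$
\psi(m)=\mathbb E\sup_{w\in\mathcal W}\Big[\sum_{i=1}^m\xi_w(Z_i)-p(w)\Big].
$$

By Jensen's inequality, $\psi$ is nonnegative and nondecreasing.

**Theorem 4 (Growth of expected suprema).** *If the loss class is of VC type with parameter $d$, then for every such penalty and every $n\ge2$,*

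$$
\psi(n)\le C_d\sqrt{\log n}\,\big(1+\psi(4n)-\psi(n)\big). \tag{7}
$$

The factor $\sqrt{\log n}$ cannot be replaced by one of smaller order. Otherwise the proof of Theorem 1 would contradict Theorem 3.

The proof uses the covering assumption twice. If $\psi$ grows slowly, the near-maximizers fluctuate little on fresh data. A first covering argument then places most of their large training values on a common set of $n^{o(1)}$ sample points. A second covering argument, on this much smaller set, replaces $\log n$ by its square root.

### D. Connection to other works

For bounded losses, central and Bernstein conditions are equivalent [7]. They give rates of $O(\log n/n)$ over VC-type classes [6], [10], and they control the empirical excess risk [11]. These results run from the condition to the rate.

In the other direction, the closest work is that of Mehta and Williamson [6]. They show that if the condition fails away from a neighborhood of $w^*$, then the minimizer is not unique. Van Erven et al. [7, Prop. 5.11] characterize uniqueness through the $v$-central condition with a suitable function $v$. Mendelson [8] and Lecué and Mendelson [9] derive slow rates from non-uniqueness by perturbing the target with $n$. Theorems 2 and 3 identify the optimal function $v$, under a fixed distribution with an identifiable minimizer.

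The extended version [2] of [1] proves matching lower bounds for Gaussian mean estimation and gives examples where the central condition fails. The $n^{-1/2}$ alternative in Theorem 1 is the familiar bias of an empirical optimum with several minimizers [12]. Proposition 1 is an elementary quantitative form of the same effect. To our knowledge, the bounds (5), (6) and (7), and their sharpness, are new.

Our proofs use several established devices: smooth maxima [16], control of their Hessians as in [17], ghost samples [18], and the second moment method for a planted alternative [19]. Lemma 6 is an exchangeability inequality of the kind used for fast conditional mutual information bounds [20], [21].

The restrictions matter. No such converse holds for arbitrary algorithms, since an algorithm may always output $w^*$. Theorem 1 also needs a complexity assumption. Under the distribution of Example 1, ERM over all finite subsets of $(0,\frac12]$ has zero excess risk and generalization error $\frac12$. We have not optimized the dependence on $d$ and $K$.

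## Appendix

Unless stated otherwise, $C$ and $c'$ denote positive constants that depend only on $d$ and may change from line to line. Put

$$
\Sigma_n(w)=-\sum_{i=1}^n r(w,Z_i),\qquad f_n=\mathbb E\sup_w\Sigma_n(w).
$$

Since $\mathrm{gen}_n=\rho_n+\mathbb E[\Sigma_n(W_n)]/n$, condition (2) gives

$$
f_n-\kappa\le n(\mathrm{gen}_n-\rho_n)\le f_n. \tag{8}
$$

Since $e^s\le1+s+s^2$ for $|s|\le1$, every $P$ and every $\eta\in(0,1]$ satisfy

$$
\log\mathbb E_{P\otimes\mu}[e^{-\eta r}]\le-\eta\,\mathbb E_P[\mathcal R]+\eta^2\,\mathbb E_P[V]. \tag{9}
$$

Besides the Berry–Esseen theorem, we use three published facts.

**(F1)** [14, Cor. 5.1]. Assume (4). If $g$ ranges over differences $\ell(w,\cdot)-\ell(w',\cdot)$ with $\|g\|_{L_2(\mu)}\le\sigma$, where $0<\sigma\le1$, then

$$
\mathbb E\sup_g\Big|\sum_{i=1}^m\big(g(Z_i)-\mathbb Eg\big)\Big|\le C\Big(\sigma\sqrt{m\log(e/\sigma)}+\log(e/\sigma)\Big).
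$$

**(F2)** [15, Ch. 11]. If $F=\sup_h\sum_{i\le n}h(Z_i)$ over a countable class of centered functions bounded by 2, then $\operatorname{Var}F\le n\sup_h\mathbb Eh^2+4\,\mathbb EF$.

**(F3)** [22]. Multinomial counts $N_i$ satisfy $\mathbb P(N_i<q\text{ for all }i)\le\prod_i\mathbb P(N_i<q)$.

### A. Proof of Proposition 1 and Corollary 1

**Lemma 1.** *If $h$ is centered and $|h|\le2$, then*

$$
\sqrt{n\,\mathbb Eh^2}\le\max\Big\{2,\ 4\,\mathbb E\Big(\sum_{i\le n}h(Z_i)\Big)_+\Big\}.
$$

*Proof.* Let $T=\sum_ih(Z_i)$ and $s^2=\mathbb ET^2$. If $s\ge2$, then $\mathbb ET^4\le3s^4+4s^2\le4s^4$. Hölder's inequality gives $2\,\mathbb ET_+=\mathbb E|T|\ge s^3/(\mathbb ET^4)^{1/2}\ge s/2$. ∎

Apply the lemma to $h=\mathcal R(w)-r(w,\cdot)$. Because $\Sigma_n(w^*)=0$, we have $\mathbb E(\sum_ih(Z_i))_+\le f_n+n\mathcal R(w)$. Also $\sqrt{V(w)}\le\sqrt{\mathbb Eh^2}+\mathcal R(w)$. Therefore

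$$
\sqrt{nV(w)}\le2+4f_n+5n\mathcal R(w)\qquad\text{for all }n\text{ and }w. \tag{10}
$$

Under the hypothesis of Proposition 1, (8) gives $f_n\le K+\kappa$. If $\mathcal R(w)>0$, take $n=\lceil M/\mathcal R(w)\rceil$. Then $\sqrt{nV(w)}\le14M$, so $V(w)\le196M\mathcal R(w)$. If $\mathcal R(w)=0$, letting $n\to\infty$ gives $V(w)=0$. The central condition now follows from (9).

In Corollary 1, the proposition gives $1\Rightarrow3$, and $3\Rightarrow2$ is immediate. For $2\Rightarrow1$, use (1), which is [1, Thm. 4], together with $\hat{\mathcal R}(W_n,\mathcal S_n)\le\kappa/n$. ∎

### B. Proof of Theorem 1

We use Theorem 4, which is proved independently in Appendix E. We also need a cruder inequality that applies when $\psi$ is much larger than $\log n$.

**Lemma 2.** *Under (4), for $n\ge2$ and $0<\lambda\le1$,*

$$
\psi(4n)\ge2e^{-6\lambda-1/n}\,\psi(n)-C\lambda^{-1}\log n.
$$

*Proof.* Partition $\mathcal W$ into $N\le(2n)^d$ cells whose losses have $L_2(\mu)$-diameter at most $2/n$. Choose a representative $w_j$ of each cell, and let $p_j$ be the infimum of $p$ on that cell. Write $\mathbf p=(p_j)_j$, $\boldsymbol\xi=(\xi_{w_j})_j$ and $X_m=\sum_{i\le m}\boldsymbol\xi(Z_i)$. Define

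$$
\Phi(x)=\frac1\lambda\log\sum_je^{\lambda x_j},\qquad y_m=\mathbb E\,\Phi(X_m-\mathbf p)-\frac{\log N}\lambda.
$$

By (F1), $|y_m-\psi(m)|\le C\lambda^{-1}\log n$ for $m\le4n$.

The gradient $\pi=\nabla\Phi$ is a probability vector, and

$$
u^\top\nabla^2\Phi\,u=\frac\lambda2\sum_{j,k}\pi_j\pi_k(u_j-u_k)^2.
$$

Adding a vector in $[-1,1]^N$ to $x$ changes each $\pi_j(x)$ by a factor in $[e^{-2\lambda},e^{2\lambda}]$. Hence the function $\varphi(s)=\mathbb E\,\Phi(X_{m-1}+s\boldsymbol\xi(Z_m)-\mathbf p)$ satisfies

$$
e^{-4\lambda}\varphi''(0)\le\varphi''(s)\le e^{4\lambda}\varphi''(0)\qquad(0\le s\le1).
$$

Since $\varphi'(0)=0$, it follows that $y_m-y_{m-1}=\varphi(1)-\varphi(0)\ge\theta\varphi'(1)$, with $\theta=e^{-8\lambda}/2$.

By exchangeability, $m\varphi'(1)=\mathbb E\langle\pi(X_m-\mathbf p),X_m\rangle$. This is at least $y_m$, because $\mathbf p\ge0$ and $\Phi(x)\le\langle\pi(x),x\rangle+\lambda^{-1}\log N$. Thus $(1-\theta/m)y_m\ge y_{m-1}$. If $y_n\ge0$, then

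$$
y_{4n}\ge y_n\exp\big(\theta(\log4-1/n)\big)\ge2e^{-6\lambda-1/n}y_n,
$$

which proves the claim. If $y_n<0$, then $\psi(n)\le C\lambda^{-1}\log n$, and the claim follows from $\psi(4n)\ge0$. ∎

Assume that $w^*$ is identifiable, and put $K'=3K+\kappa$. For a given $n$, choose the penalty $p=4n\mathcal R$. Subtracting the centered sum $\sum_i\xi_{w^*}(Z_i)$ does not change an expected supremum. Hence

$$
\psi(4n)=f_{4n},\qquad \psi(n)=\mathbb E\sup_w\big[\Sigma_n(w)-3n\mathcal R(w)\big]\ge f_n-K', \tag{11}
$$

where the inequality follows by evaluating at $W_n$. We now improve the bound on $f_n$ in three steps.

*Step 1: $f_n=o(\sqrt n)$.* Fix $\sigma\in(0,1]$, and choose $\delta>0$ such that $\mathcal R(w)\le\delta$ implies $V(w)\le\sigma^2$. We have $n\,\mathbb P(\mathcal R(W_n)>\delta)\le K/\delta$. Splitting according to this event and using (F1) gives

$$
f_n\le\kappa+K/\delta+C\Big(\sigma\sqrt{n\log(e/\sigma)}+\log(e/\sigma)\Big).
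$$

Divide by $\sqrt n$, let $n\to\infty$, and then let $\sigma\to0$.

*Step 2: $f_n\le C(K'+\log n)$.* Fix $n\ge2$. Let $n_j=4^jn$, $b_j=f_{n_j}$ and $\lambda_j=(j+1)^{-2}$. Lemma 2 and (11) give

$$
\frac{b_j}{2^j}\le e^{6\lambda_j+1/n_j}\left(\frac{b_{j+1}}{2^{j+1}}+\frac{K'+C(j+1)^2\log n_j}{2^j}\right).
$$

The product of the exponential factors is bounded by an absolute constant, and $b_j/2^j\to0$ by Step 1. Iterating proves the claim.

*Step 3: the square root.* Theorem 4 and (11) give

$$
b_{j+1}\ge(1+\gamma_j)b_j-2(1+K'),\qquad \gamma_j=c'/\sqrt{\log n_j}\le1.
$$

Let $\Pi_j=\prod_{i<j}(1+\gamma_i)$, so that $\Pi_j\ge\exp\big(c'j/\sqrt{\log n+j}\big)$. By Step 2, $b_j/\Pi_j\to0$. Iterating once more,

$$
f_n\le2(1+K')\sum_{j\ge1}\Pi_j^{-1}\le C(1+K')\sqrt{\log n}. \tag{12}
$$

For the last inequality, bound the terms by $e^{-c'j/\sqrt{2\log n}}$ when $j\le\log n$, and by $e^{-c'\sqrt{j/2}}$ otherwise. Now (8) gives (5).

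If $w^*$ is not identifiable, there are $\sigma>0$ and hypotheses with $\mathcal R\to0$ and $V\ge\sigma^2$. Then (10) gives $\sigma\sqrt n\le2+4f_n$, while (F1) gives $f_n=O(\sqrt n)$. By (8), $\mathrm{gen}_n=\Theta(n^{-1/2})$. ∎

### C. Proof of Theorem 2

In this subsection, constants may also depend on $K$ and $\kappa$, and we assume $K\ge1$.

**Lemma 3.** *Suppose that $\mathcal R(w)>0$ and that $B=V(w)/\mathcal R(w)$ exceeds a sufficiently large absolute constant. Then $b=\lceil B/\mathcal R(w)\rceil$ satisfies $\mathbb P(\Sigma_b(w)\ge B)\ge e^{-4}$.*

*Proof.* As $B\to\infty$, the sum has mean $-B(1+o(1))$ and variance $B^2(1+o(1))$. Its terms are bounded, so the Berry–Esseen error is $O(1/B)$. The probability therefore tends uniformly to $\mathbb P(\mathcal N(0,1)\ge2)>0.022>e^{-4}$. ∎

Write $R=\mathcal R(w)$. If $R=0$, then $V(w)=0$ by identifiability. Otherwise, use (12) in (10) with $n=\lceil2\sqrt{\log(e/R)}/R\rceil$. This gives the preliminary bound

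$$
V(w)\le CR\sqrt{\log(e/R)}. \tag{13}
$$

It remains to gain an iterated logarithm. Let $L=\log(1/R)$ and $B=V(w)/R$. We may assume that $L$ is large and $B\ge L^{1/4}$, since otherwise (6) holds. By (13), $B\le C\sqrt L$.

Take $j=\lfloor(\log L)/40\rfloor$ and $n=j\lceil B/R\rceil$, so that $\log n\sim L$. Applying Lemma 3 to $j$ independent blocks gives

$$
\mathbb P(\Sigma_n(w)\ge jB)\ge e^{-4j}\ge L^{-1/10}.
$$

Define

$$
\mathcal W'=\{w':n\mathcal R(w')\le2KL^{1/10}\},\qquad F=\sup_{w'\in\mathcal W'}\big[\Sigma_n(w')+n\mathcal R(w')\big].
$$

By Markov's inequality, $\mathbb P(W_n\notin\mathcal W')\le\frac12L^{-1/10}$. Together with (2), this yields

$$
\mathbb P(F\ge jB-\kappa)\ge\tfrac12L^{-1/10}.
$$

On the other hand, $\mathbb EF\le f_n+2KL^{1/10}\le C\sqrt L$. By (13), $n\sup_{\mathcal W'}V\le CL^{3/5}$, so (F2) gives $\operatorname{Var}F\le CL^{3/5}$. Chebyshev's inequality now forces

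$$
jB-\kappa\le C\sqrt L+CL^{7/20}.
$$

Thus $B\le C\sqrt L/\log L$, which proves (6).

Finally, $\Lambda(x)$ is nonincreasing and $x\Lambda(x)$ is nondecreasing. Hence (6) implies $V(w)\le C\Lambda(\epsilon)(\mathcal R(w)+\epsilon)$ for all $\epsilon\in(0,1]$. Substituting in (9) with $\eta=1/(2C\Lambda(\epsilon))$ gives (3) with $c=\frac12$. The case $\epsilon>1$ follows from the case $\epsilon=1$. ∎

### D. Proof of Theorem 3

Here $\Sigma_n(w)$ is the number of positive sample points in $w$ minus the number of negative ones. The quantity $V(w)$ is the length of $w$, and $\mathcal R(w)$ is the length of its negative part minus that of its positive part.

Let $\epsilon_j=1/(2D_j)$ be the cell length. At level $j$ we have $e^{-j}/2\le\mathcal R\le e^{-j}$ and $V\le3\mathcal R$. Also $\mathcal R(u_j)=e^{-j}$ and $V(u_j)=B_je^{-j}$. Identifiability and part 2 follow from the range allowed for $B_j$.

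If $V(w)\le B\mathcal R(w)$ with $B\ge1$, then (9) with $\eta=1/(2B)$ gives

$$
\mathbb P(\Sigma_n(w)\ge y)\le\exp\Big(-\frac y{2B}-\frac{n\mathcal R(w)}{4B}\Big). \tag{14}
$$

*Step 1: the generalization error.* Let $n$ be large and $m=\lceil\log n\rceil$. Let $M_j$ be the largest sample count among the level-$j$ cells, and let $N_j$ be the count in $[-e^{-j},0)$. Put

$$
\nu_j(s)=D_j\binom ns\epsilon_j^s.
$$

A union bound gives $\mathbb P(M_j\ge s)\le\nu_j(s)$. Since $(1-\epsilon_m)^n\ge\frac12$, (F3) gives $\mathbb P(M_m<s)\le e^{-\nu_m(s)/2}$.

The function $\nu_m$ is decreasing. For $s\le2\sqrt m$, it satisfies $\log\nu_m(s)=m-s\sqrt m+O(\sqrt m\log m)$. The largest integer $q$ with $\nu_m(q)\ge2m$ therefore satisfies

$$
q=\sqrt m+O(\log m),\qquad\mathbb P(M_m<q)\le1/n,\qquad\nu_m(q+1)<2m. \tag{15}
$$

Let $G_n=\max_{\mathcal W_0}\Sigma_n$. Then $G_n\ge M_m-N_m$ and $\mathbb EN_m\le1$. Thus $f_n\ge\mathbb EG_n\ge q(1-1/n)-1$, and part 1 follows from (8).

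*Step 2: the excess risk contributed by $\mathcal W_0$.* For $j=m-x$ with $x\ge1$, let $A_x$ be the event that $M_m\ge q$ and a level-$j$ hypothesis attains $G_n$. We claim that $\mathbb P(A_x)\le Ce^{-2x}$.

Suppose first that $x\le\sqrt m/4$. On $A_x$ we have $M_j\ge q+N_j-N_m$. The binomial variable $N_j-N_m$ has mean at least $e^x/5$, so a Chernoff bound gives $\mathbb P(N_j-N_m\le10x)\le Ce^{-2x}$. For large $m$,

$$
\epsilon_j/\epsilon_m\le e^{2x},\qquad n\epsilon_j\le e^{-\sqrt m/2},\qquad q\le2\sqrt m.
$$

Consequently,

$$
\mathbb P(M_j\ge q+1+10x)\le\nu_m(q+1)\Big(\frac{\epsilon_j}{\epsilon_m}\Big)^q(n\epsilon_j)^{10x}\le2m\,e^{-x\sqrt m}\le Ce^{-2x}.
$$

This proves the claim in the first case.

If $x>\sqrt m/4$, then $D_j\le e^{3m}\le e^{48x^2}$. Since $G_n\ge0$, (14) and a union bound give $\mathbb P(A_x)\le\exp(48x^2-c'e^x)\le Ce^{-2x}$.

Hypotheses of level at least $m$ have excess risk at most $e^{-m}$. For exact ERM over any class containing $\mathcal W_0$, we conclude that

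$$
\mathbb E\big[\mathcal R(W_n)\mathbf 1\{W_n\in\mathcal W_0\}\big]\le e^{-m}+\frac1n+C\sum_{x\ge1}e^{x-m}e^{-2x}\le\frac Cn. \tag{16}
$$

In particular, (12) applies to $\mathcal W_0$ itself and gives $\mathbb EG_n\le C\sqrt{\log n}$.

*Step 3: choosing $B_j$.* Let $u_{j,B}$ be the interval of Example 1 with $B$ in place of $B_j$. Let $\mathcal T_j$ be the set of integers in $[e^j/j,\ j^2e^j]$, and define

$$
\phi_j(B)=\max_{n\in\mathcal T_j}\ ne^{-j}\,\mathbb P\big(\Sigma_n(u_{j,B})>G_n\big).
$$

This is continuous in $B$, because $X$ has a density.

For $n\in\mathcal T_j$ we have $m\sim j$. Using (15) and $\mathbb P(N_m\ge s)\le1/s!$, we obtain $\mathbb P(G_n<\sqrt j/2)=o(j^{-2})$. At $B=\sqrt j/(12\log j)$, (14) gives $\mathbb P(\Sigma_n(u_{j,B})\ge\sqrt j/2)\le j^{-3}$. Hence $\phi_j(B)<1$ at this endpoint, for large $j$.

At $B=j$, take $n=\lceil je^j\rceil$. Lemma 3 gives $\mathbb P(\Sigma_n(u_{j,j})\ge j)\ge e^{-4}$, whereas $\mathbb P(G_n\ge j)\le C/\sqrt j$. Hence $\phi_j(j)>1$ for large $j$. We may therefore choose $B_j$ in the required range with $\phi_j(B_j)=1$.

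By the tie-breaking rule, $W_n=u_j$ requires $\Sigma_n(u_j)>G_n$. The contribution of $u_j$ to $n\rho_n$ is thus at most

- $1$, if $n\in\mathcal T_j$;
- $1/j$, if $n<e^j/j$;
- $j^2e^{-j/4}$, if $n>j^2e^j$, by (14).

The sets $\mathcal T_j$ are disjoint as $j$ runs over large powers of two, and the other two bounds are summable over these $j$. With (16), this proves $\rho_n=O(1/n)$.

*Step 4: failure of the expected condition.* Let $n\in\mathcal T_j$ attain $\phi_j(B_j)$. The event $\{\Sigma_n(u_j)>G_n\}$ has probability $e^j/n\ge j^{-2}$. On this event, ERM outputs some $u_{j'}$.

The probability that any $u_{j'}$ with $j'>j$ contains a sample point is at most $n\sum_{j'\ge2j}j'e^{-j'}=o(j^{-2})$. For $j'\le j$, we have $V(u_{j'})\ge V(u_j)$. Therefore

$$
\bar V:=\mathbb E[V(W_n)]\ge\frac{B_j}{2n}\ge c'\,\frac{\Lambda(1/n)}n.
$$

Suppose that (3) holds for $P_{W_n}$ with $\epsilon=1/n$ and some $c\ge0$. By Jensen's inequality, it also holds with $c=0$ and $\eta'=\min\{\eta,1\}$. Since $r$ takes values in $\{-1,0,1\}$,

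$$
1+\bar V(\cosh\eta'-1)-\rho_n\sinh\eta'=\mathbb E[e^{-\eta'r}]\le e^{\eta'/n}.
$$

It follows that $\eta'\le4(\rho_n+1/n)/\bar V\le C_0/\Lambda(1/n)$. For large $j$ this is less than one, so $\eta=\eta'$. Part 3 follows. ∎

### E. Proof of Theorem 4

By monotone convergence, we may assume that $\mathcal W$ is finite and contains a zero of $p$. Since $\psi(n)\le n$, we may also assume that $n$ is large in terms of $d$. Put $H=\log n$.

For a finite family $\mathcal N$ of centered functions bounded by 2, define its *width* by

$$
\omega(\mathcal N)=\mathbb E\max_{h\in\mathcal N}\Big(\sum_{i=1}^nh(Z_i')\Big)_+,
$$

where the $Z_i'$ form a fresh sample. By Lemma 1,

$$
\omega(\mathcal N)\le a\ \text{ and }\ a\ge1\quad\Longrightarrow\quad n\int h^2\,d\mu\le16a^2\quad\text{for all }h\in\mathcal N. \tag{17}
$$

The first lemma shows that functions from a family of small width cannot be large on too much of the space.

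**Lemma 4.** *Let $\omega(\mathcal N)\le a$ with $a\ge1$. Let $t>0$, $q=\lceil12a/t\rceil\le n$ and $m=\lfloor n/q\rfloor$. For all $h_1,\dots,h_J\in\mathcal N$ and $y>0$,*

$$
m\,\mu\Big(\bigcup_{j\le J}\{h_j>t\}\Big)\le Jy+q(1+1/y)^q.
$$

*Proof.* Write the union as a disjoint union of sets $E_j\subseteq\{h_j>t\}$. By (17), $m\mu(E_j)\le16a^2/(qt^2)\le q$. It suffices to show that fewer than $(1+1/y)^q$ indices satisfy $m\mu(E_j)\ge y$.

Suppose that $J'\ge(1+1/y)^q$ indices do. Fix $q$ disjoint blocks of $m$ sample positions, and define a law $Q$ on $n$-samples as follows. Choose one of the $J'$ indices $j$ uniformly. In each block, choose one position uniformly and draw its point from $\mu(\cdot\mid E_j)$. Draw all other points from $\mu$.

If $N_{jb}$ counts the points of block $b$ in $E_j$, then

$$
\frac{dQ}{d\mu^{\otimes n}}=\frac1{J'}\sum_j\prod_{b=1}^q\frac{N_{jb}}{m\mu(E_j)}.
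$$

Under $\mu^{\otimes n}$, the blocks are independent. We have $\mathbb E[N_{jb}N_{kb}]\le m^2\mu(E_j)\mu(E_k)$ for $j\ne k$, and $\mathbb E[N_{jb}^2]\le m^2\mu(E_j)^2+m\mu(E_j)$. The density thus has second moment at most $1+(1+1/y)^q/J'\le2$.

Under $Q$, the planted points contribute at least $qt\ge12a$ to $\sum_ih_j(Z_i')$. The other points contribute a centered sum with variance at most $16a^2$. By Chebyshev's inequality, the event $\{\max_j\sum_ih_j(Z_i')\ge4a\}$ has $Q$-probability at least $3/4$. By Cauchy–Schwarz, it has $\mu^{\otimes n}$-probability at least $9/32$. This gives $\omega(\mathcal N)\ge9a/8$, a contradiction. ∎

Next fix $w_0$, and let $\mathcal H=\{\xi_w-\xi_{w_0}:w\in\mathcal W\}$. Its members are centered and bounded by 2. On any $N$ points, $\mathcal H$ has a sup-norm $\epsilon$-net of size at most $(4N/\epsilon)^{d+1}$, for $\epsilon\le1$. To see this, apply (4) to the uniform measure on the points at scale $\epsilon/(2\sqrt N)$, and discretize the additive constant $L_\mu(w)-L_\mu(w_0)$.

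For $t\le\frac12$, threshold a $t/2$-net at $3t/2$. This gives at most $(8N/t)^{d+1}$ index sets, which we call *$t$-traces*. For every $h\in\mathcal H$, some $t$-trace $B$ satisfies

$$
\{i:h(z_i)>2t\}\subseteq B\subseteq\{i:h(z_i)>t\}. \tag{18}
$$

The second lemma confines most of the large sample values to a small common set.

**Lemma 5.** *Fix $a\ge1$ and $a/(2\sqrt H)\le t\le\frac12$. With probability at least $1-n^{-3}$, a sample $Z_1,\dots,Z_{2n}$ has the following property. For every $\mathcal N\subseteq\mathcal H$ with $\omega(\mathcal N)\le a$, there is a set $\mathcal I\subseteq\{1,\dots,2n\}$ such that*

$$
\log(1+|\mathcal I|)\le C\sqrt{aH/t},\qquad\max_{h\in\mathcal N}\#\{i\notin\mathcal I:h(Z_i)>2t\}\le C\sqrt{aH/t}.
$$

*Proof.* Set

$$
q=\lceil12a/t\rceil,\qquad x=\sqrt{H/q},\qquad J=\lceil e^{3qx}\rceil,\qquad k=\big\lceil32(d+2)\sqrt{qH}\big\rceil.
$$

Then $q\le25\sqrt H$ and $H^{1/4}/5\le x\le\sqrt H$. For large $n$, we have $q(1+e^x)^q\le e^{2qx}\le Je^{-x}$. Lemma 4 with $y=e^{-x}$, together with $n\le2qm$, shows that any $J$ members of a family of width at most $a$ satisfy

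$$
n\,\mu\Big(\bigcup_j\{h_j>t\}\Big)\le4qJe^{-x}\le Je^{-x/2}. \tag{19}
$$

Let $\mathcal B$ be the event that some $h_1,\dots,h_J\in\mathcal H$ have $n\mu(\bigcup_j\{h_j>t\})\le Je^{-x/2}$, while $\bigcup_j\{h_j>2t\}$ contains at least $Jk$ sample points. This event does not depend on $\mathcal N$. We show that $\mathbb P(\mathcal B)\le n^{-3}$.

Add ghost points to reach a total of $2nM$ points, where $M=\lceil e^{x/2}\rceil$. On $\mathcal B$, select a witnessing tuple using only the original sample. The expected number of ghost points in $\bigcup_j\{h_j>t\}$ is at most $4J$. With conditional probability at least $\frac12$, this number is at most $8J\le Jk$. In that case, (18) gives a union of $J$ $t$-traces on the enlarged sample that has at least $Jk$ original indices and at most $Jk$ ghost indices.

Condition on the pooled points, and choose the original indices uniformly at random. A fixed set of size $s\ge Jk$ has at least half of its elements among the original indices with probability at most

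$$
2^sM^{-s/2}\le e^{-xs/8}\le e^{-4(d+2)HJ}.
$$

There are at most $(16nM/t)^{(d+1)J}\le e^{3(d+1)HJ}$ unions. Hence $\mathbb P(\mathcal B)\le2e^{-(d+5)HJ}\le n^{-3}$.

Outside $\mathcal B$, build $\mathcal I$ greedily from the empty set. While some $h\in\mathcal N$ exceeds $2t$ at $k$ or more indices outside $\mathcal I$, add exactly $k$ of them. By (19), completing $J$ steps would imply $\mathcal B$. The procedure therefore stops with $|\mathcal I|<Jk$. Both $k$ and $\log(Jk)$ are at most $C\sqrt{aH/t}$. ∎

The third lemma compares the two halves of a random split.

**Lemma 6.** *Group $2n$ indices into pairs. Independently for each pair, use a fair coin to assign one index to $S_1$ and the other to $S_2$. For a finite set $\mathcal V\subseteq[-\tau,\tau]^{2n}$, with probability at least $1-e^{-u}$, every $v\in\mathcal V$ satisfies*

$$
\sum_{S_1}v_i\le\sum_{S_2}v_i+\frac1{2\tau}\sum_{S_2}v_i^2+16\tau(\log|\mathcal V|+u).
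$$

*Proof.* For $|x|,|y|\le1/16$, put $s_1=x-y-8y^2$ and $s_2=y-x-8x^2$. Then $s_i^2\le\frac{13}4(x^2+y^2)$ and $s_1+s_2=-8(x^2+y^2)$. The inequality $e^s\le1+s+s^2$ gives $\frac12(e^{s_1}+e^{s_2})\le1$. Apply this to the entries of $v/(16\tau)$ in each pair, multiply over the pairs, and use Markov's inequality and a union bound. ∎

We now prove (7). Write $A=\psi(4n)-\psi(n)$.

*Step 1: near-maximizers have small width.* Draw a sample $S_0$ of size $n$. Draw $n$ further pairs of points, and split them into $S_1$ and $S_2$ by fair coins. Then $S_0,S_1,S_2$ are independent samples of size $n$. Let $T$ be their union, with multiplicities. For a sample $S$, write

$$
Y_S(w)=\sum_{z\in S}\xi_w(z)-p(w).
$$

Let $W^0$ maximize $Y_{S_0}$, and let $W$ maximize $Y_{S_0\cup S_1}$. Break ties by a fixed ordering of $\mathcal W$. With $S'$ a fresh sample of size $n$, define

$$
\delta(w)=\max Y_T-Y_T(w),\qquad\Gamma=\mathbb E[\max Y_{T\cup S'}\mid T]-\max Y_T.
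$$

These quantities are nonnegative. Since the functions $\xi_w$ are centered,

$$
\mathbb E\Gamma=\psi(4n)-\psi(3n),\qquad\mathbb E\delta(W^0)=\psi(3n)-\psi(n),\qquad\mathbb E\delta(W)=\psi(3n)-\psi(2n).
$$

Let $\tau$ be the least power of two, with negative exponents allowed, for which

$$
a:=\tau\sqrt H\ \ge\ 1+2\big(\Gamma+\delta(W^0)+\delta(W)\big).
$$

Then $\mathbb Ea\le2(1+4A)$. The right side is always between $1$ and $Cn$, so $\tau$ lies in a deterministic set of $O(H)$ values.

For each possible value of $a$, put

$$
h_w=\xi_w-\xi_{W^0},\qquad\mathcal N_a=\{h_w:\delta(w)\le a/2\}.
$$

For fixed $a$, this family does not depend on the coins. For the selected $a$, it contains both $h_W$ and $h_{W^0}=0$. Every $w$ with $\delta(w)\le a/2$ satisfies

$$
\sum_{S'}\xi_w\le\max Y_{T\cup S'}-\max Y_T+a/2.
$$

Subtract the centered sum $\sum_{S'}\xi_{W^0}$, maximize over these $w$, and average over $S'$. For the selected $a$, this gives

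$$
\omega(\mathcal N_a)\le\Gamma+a/2\le a. \tag{20}
$$

*Step 2: the small values.* Write $h=h_W$, and let $\bar h$ be $h$ clipped to $[-\tau,\tau]$. Let $t$ run over the powers of two in $[\tau/2,\frac12]$, a range that is empty if $\tau>1$. Pointwise,

$$
h\le\bar h+\sum_t4t\,\mathbf 1\{h>2t\},\qquad\bar h\le h+h^2/\tau. \tag{21}
$$

Condition on $S_0$ and the pairs, and take $w_0=W^0$ in the definition of $\mathcal H$. For each possible $\tau$, apply Lemma 6 with $u=3H$ to a clipped $1/n$-net of $\mathcal H$ on the $2n$ paired points. The net has logarithmic size at most $CH$, and passing from the net to $\bar h$ costs at most $3$. Outside an event of probability $O(Hn^{-3})$, we obtain

$$
\sum_{S_1}\bar h\le\sum_{S_2}h+\frac3{2\tau}\sum_{S_2}h^2+C\tau H. \tag{22}
$$

*Step 3: the large values.* Conditionally on $S_0$, apply Lemma 5 to the paired points for each of the $O(H^2)$ possible pairs $(a,t)$. The total failure probability is $O(H^2n^{-3})$. Outside this event, whenever $\omega(\mathcal N_a)\le a$, choose the set $\mathcal I_{a,t}$ supplied by the lemma for $\mathcal N_a$. These choices do not depend on the coins.

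The logarithm of the number of $t$-traces on $\mathcal I_{a,t}$ is at most $C\sqrt{aH/t}$. Apply Lemma 6, with range parameter $1$, to their indicator vectors extended by zero. Let $U\ge0$ be the least value of $u$ for which its conclusion holds for all these pairs $(a,t)$, and set $U=0$ on the failure event. Then $\mathbb P(U>u)\le CH^2e^{-u}$, so $\mathbb EU\le C\log H$.

By (20), this applies to the selected $a$. Count the indices inside $\mathcal I_{a,t}$ using (18), and those outside it using Lemma 5. For every $t$ in the range,

$$
\#\{z\in S_1:h(z)>2t\}\le\tfrac32\,\#\{z\in S_2:h(z)>t\}+C\sqrt{aH/t}+16U. \tag{23}
$$

*Step 4: summation.* Multiply (23) by $4t$ and sum over $t$, using

$$
\sum_t6t\,\mathbf 1\{h>t\}\le24h^2/\tau,\qquad\sum_t\sqrt t\le C.
$$

Combine the result with (21) and (22), and substitute $\tau=a/\sqrt H$. Outside an event of probability $O(H^2n^{-3})$,

$$
\sum_{S_1}h-\sum_{S_2}h\le C\Big(\frac{\sqrt H}a\sum_{S_2}h^2+a\sqrt H+U\Big). \tag{24}
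$$

The left side is at most $4n$, so the exceptional event contributes $O(1)$ to its expectation.

Let $\sigma^2=n\int h^2\,d\mu$. By (17) and (20), $\sigma\le4a$ always. Both $h$ and $\sigma$ are determined by $S_0$ and $S_1$, so they are independent of $S_2$. Therefore

$$
\mathbb E\Big[\frac1a\sum_{S_2}h^2\Big]\le\mathbb E\Big[\frac4\sigma\sum_{S_2}h^2\Big]=4\,\mathbb E\sigma\le16\,\mathbb Ea,
$$

where the ratio is read as zero if $\sigma=0$. The right side of (24) thus has expectation at most $C(1+A)\sqrt H$.

On the left side, $\mathbb E\sum_{S_2}h=0$ and $\mathbb E\sum_{S_1}\xi_{W^0}=0$ by independence. The maximizer $W$ is symmetric in $S_0$ and $S_1$, and $p\ge0$. Hence the left side has expectation

$$
\mathbb E\sum_{S_1}\xi_W=\frac12\,\mathbb E\sum_{S_0\cup S_1}\xi_W\ge\frac12\psi(2n)\ge\frac12\psi(n).
$$

We conclude that $\psi(n)\le C(1+A)\sqrt{\log n}$, which is (7). ∎
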